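# Approximating Lower and Upper Bounded Delay Routing Trees with Free Topology and Exact Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lower and Upper Bounded delay routing Tree (LUBT) connects a source to $m$ sinks so that the delay of each sink lies in its own window. Under the linear delay model, the cheapest LUBT with a given topology can be found by linear programming. This paper treats the problem in which the topology must also be chosen, for linear delay in the Manhattan plane with a given source location. We present a deterministic polynomial time algorithm that meets every bound exactly and whose cost is $O((\log\log m)^3)$ times the minimum over all topologies. The windows are arbitrary. We also show that the problem has no polynomial time approximation scheme unless P = NP, even when all windows have the same width.

## 1 Introduction

Clock scheduling assigns an interval of acceptable arrival times to each flip flop, and the clock tree should meet these intervals with as little wire as possible [2]. Long path and short path constraints lead to the same problem in global routing. Oh, Pyo and Pedram [1] formulated it as the LUBT problem and solved it for a given topology. Their topologies came from a generator that sees only a skew bound, and they left topology generation from the actual bounds as future work.

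Guarantees over all topologies are known for special windows. Approximation schemes exist when there are no bounds [4] and for the planar rectilinear Steiner arborescence problem, in which every sink needs a shortest path [5]. Zero skew and bounded skew trees have good heuristics [3] and constant factor approximations [6], with ratios 3 and 9 in the Manhattan plane [7]. Individual bounds make delay an additional coordinate, and for arborescences in three or more dimensions the published ratio that we know of is $O(\log m)$ [8]. Windows are harder again, because the arrival times must be chosen too. We know of no earlier sublogarithmic guarantee for them. The problem inherits NP-hardness from Steiner trees, and Zhu [9] recently proved weak NP-hardness for Manhattan spanning trees of bounded radius. Neither fact excludes an approximation scheme.

We obtain the ratio $O((\log\log m)^3)$ for arbitrary windows, with no bound relaxed. We also prove that some fixed ratio greater than one is NP-hard to achieve. Both results are for linear delay in the Manhattan plane with the source location given.

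A method that pays separately for each distance scale loses a factor $\log m$, because one long wire of an optimal tree may be useful at every scale. Our Wire-Based Formulation (WBF) therefore buys whole wires. It has no connectivity constraints. It asks only that, at every scale, sufficiently long wires pass near each sink at suitable times. The main work is to turn such disconnected wires into a tree that is never late.

Several ideas come from elsewhere. Treating a window as a segment in space and time, and the resulting danger of counting a visit twice, appear in [10]. Oversampling followed by repair is used for rectangle nets in [12], and [11] obtains doubly logarithmic ratios for inventory routing, where travel takes no time. Lemma 5.1 is a variant of the packing argument behind well-separated pairs [13]. The descents in Section 9.1 are the persistence pairs of [17]. We use Bishop's upcrossing inequality [14]. The choice between one large and two small items in Section 7 is familiar from hardness proofs for generalized assignment [16].

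Section 2 defines the problem and states the results. Section 3 restates it in four dimensions. Section 4 formulates and rounds WBF. Section 5 obtains slack below the upper bounds, and Section 6 places the wires. Section 7 proves hardness and Section 8 concludes. The Appendix proves three lemmas.

## 2 Terminology and Problem Definition

Let $s_0$ be the source and $s_1,\dots,s_m$ the sinks. Their locations are given rational points, and $dist$ is the Manhattan distance. A *routing tree* is rooted at $s_0$, has the sinks as leaves, and may have Steiner points anywhere. The length of an edge is at least the distance between its ends. As in [1], edges may be elongated or have length zero, and points may coincide. Crossings are not restricted. The *cost* is the total edge length, and $delay(s_a)$ is the length of the path from $s_0$ to $s_a$.

**Definition 2.1 (Free topology LUBT problem).** *Given rational bounds $0\le l_a\le u_a$ with $u_a\ge dist(s_0,s_a)$, find a routing tree of minimum cost such that $l_a\le delay(s_a)\le u_a$ for every sink. The minimum cost is denoted by $OPT$.*

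**Theorem 2.1** *A deterministic polynomial time algorithm solves the problem of Definition 2.1 approximately: its tree satisfies all bounds and has cost $O((\log\log m)^3)\cdot OPT$.*

**Theorem 2.2** *There is an $\varepsilon>0$ such that it is NP-hard to approximate $OPT$ within $1+\varepsilon$. This holds even if all data are polynomially bounded integers and $u_a-l_a$ is the same for all sinks.*

Logarithms have base 2, and $\|\cdot\|$ is the maximum norm. For $p,q\in\mathbb R^4$ we write $p\preceq q$ if $p_j\le q_j$ for all $j$. We write $p\vee q$ for the coordinatewise maximum, and put $\mathbf 1=(1,1,1,1)$ and $t(p)=p_1+p_2+p_3+p_4$. An *$r$-cube* is a half-open cell of the grid $r\mathbb Z^4$.

## 3 Routing Trees and Arborescences

An *arborescence* is a tree in $\mathbb R^4$ rooted at $0$ in which every edge from a parent $p$ to a child $q$ has $p\preceq q$. This edge costs $t(q)-t(p)$. Put the source at the origin, and represent the location $(x,y)$ reached with delay $\tau$ by
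$$f((x,y),\tau)=(\tau+x+y,\ \tau+x-y,\ \tau-x-y,\ \tau-x+y).$$
The image of $f$ is the hyperplane $p_1+p_3=p_2+p_4$. An edge is at least as long as the distance between its ends exactly when no coordinate of $f$ decreases along it. So a routing tree of cost $c$ gives an arborescence of cost $4c$. The converse allows the arborescence to leave the hyperplane. It plays the role of the embedding theorem of [1].

**Lemma 3.1** *An arborescence of cost $c$ containing the points $f(s_a,\tau_a)$ gives a routing tree of cost at most $c/2$ with $delay(s_a)=\tau_a$ for all $a$.*

**Proof** Let $h(v)=\min(v_1+v_3,v_2+v_4)$. Going down from the root, replace each vertex $v$ by a point $v'\preceq v$ with $v'_1+v'_3=v'_2+v'_4=h(v)$. To find it, start from the replacement of the parent, and raise each of the two pairs of coordinates toward $v$ until its sum is $h(v)$. The point $v'$ has delay $h(v)/2$, and $h$ grows no faster than $t$. The points $f(s_a,\tau_a)$ do not move. □

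We next pass to a small grid. Replace $l_a$ by $\max(l_a,dist(s_0,s_a))$. Then $\max_a l_a\le OPT\le\sum_a l_a$, and we may assume $OPT>0$. Try the values $B=2^i\max_a l_a$ for $0\le i\le\lceil\log m\rceil$, abandon any run that fails or exceeds the time bound, and keep the cheapest tree. It suffices to analyze a value with $OPT\le B\le 2\,OPT$. Replace $u_a$ by $\min(u_a,B)$ and scale so that $B=m$. Define
$$b_a=\lfloor f(s_a,u_a)\rfloor+\mathbf 1,\qquad w_a=\lfloor u_a-l_a\rfloor+1,\qquad a(k)=b_a-k\mathbf 1\quad(1\le k\le w_a).$$
The points $a(k)$ are the *targets* of sink $a$, and the integer $k$ is the *depth*. Larger depth means earlier arrival. Let $N$ be the least power of two that is at least $\max(16,4m)$, and put $L=\log N$ and $G=\lceil\log L\rceil$.

A *path* is now a sequence in $\mathbb Z^4$ in which each step adds a unit coordinate vector. An optimal tree needs only $O(m)$ edges. Round its vertices down under $f$ and replace its edges by paths. A sink of delay $\tau$ then precedes the target of depth $\lfloor u_a-\tau\rfloor+1$ by at most four steps. Hence:

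(P) *Some union of paths from $0$ has $O(N)$ points and contains a target of every sink.*

Conversely, $a(k)=\lfloor f(s_a,u_a-k+1)\rfloor$, so an edge of cost at most 4 leads from a target to the sink with a legal delay. Since $OPT=\Theta(N)$, Theorem 2.1 follows from Lemma 3.1 once we construct an arborescence of cost $O(NG^3)$ containing a target of every sink.

## 4 Wire-Based Formulation (WBF)

### 4.1 Wires

The *scales* are $2,4,\dots,N$. A *wire* is a path together with a scale $\lambda$, its *class*, that is at least its number of steps. Its cost is $\lambda$. A path with $s$ steps can be turned into wires of class at least $\min(2s,N)$ and total cost $O(s+1)$. We make this conversion without further comment.

**Lemma 4.1** *A finite set $X\subset\mathbb Z^4$ can be partitioned into paths with the following property. If $p$ ends some path of $k$ steps in $X$, then a part with at least $k$ steps contains a point $q\preceq p$ with $t(q)=t(p)-k$.*

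**Proof** As the parent of a point, take its predecessor on a longest path in $X$ ending there, if it has one. Partition this forest by continuing each vertex to a child of greatest height. Let $q$ be the $k$th ancestor of $p$. □

### 4.2 Covering Constraints

Let $\pi(q)=(q_1-q_4,\,q_2-q_4,\,q_3-q_4)$. All targets of a sink have the same image under $\pi$. When the sink $a$ is understood, $\delta_j(q)=(b_a-q)_j$ is the *$j$th depth* of $q$.

**Definition 4.1** *Let $I=[k',k'']$. A point $q$ **sees** $(a,I)$ at scale $\rho$ in coordinate $j$, with constant $C$, if*
$$\|\pi(q)-\pi(b_a)\|\le C\rho\qquad\text{and}\qquad k'\le\delta_j(q)\le k''+C\rho .$$
*A family of wires **covers** $(a,I)$ at scale $\rho$ if, for each $j$, such a point lies on a wire of class at least $\rho$.*

The four depths of such a point differ by at most $2C\rho$. The inequality $k'\le\delta_j(q)$ has no error term, which is what keeps the upper bounds exact. A family that covers an interval also covers every larger interval.

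For each scale $\rho$, divide a wire into *$\rho$-visits* as follows. The first visit begins at the first point. A visit beginning at $p$ has as its *anchor* $o$ the point $\pi(p)$ rounded down to $\rho\mathbb Z^3$. The next visit begins at the first later point $q$ with $\|\pi(q)-o\|=4\rho$.

Let $n_W(a,I,\rho,j)$ be the number of $\rho$-visits of $W$ that have their anchor within $5\rho$ of $\pi(b_a)$ and contain a point with $k'\le\delta_j\le k''+\rho$. Set it to zero if the class of $W$ is less than $\rho$.

### 4.3 Summary of the Formulation

There is a variable $y_W\ge0$ for each wire in $[0,N]^4$ and a variable $z_{a,k}\ge0$ for each target. Write $z_a(I)=\sum_{k\in I}z_{a,k}$.

$$\begin{aligned}\text{Min}\quad&\textstyle\sum_W class(W)\,y_W\\ \text{Subject to}\quad&z_a([1,w_a])=1&&\text{for all }a,\\ &\textstyle\sum_W n_W(a,I,\rho,j)\,y_W\ge z_a(I)&&\text{for all }a,\rho,j\text{ and integer intervals }I\subseteq[1,w_a].\end{aligned}$$

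**Lemma 4.2** *WBF has value $O(N)$. An optimal solution using polynomially many wires can be found in polynomial time.*

**Proof** Apply Lemma 4.1 to the set in (P), and add a one-point wire of class $N$ at $0$. If the set contains $a(k)$, then for each $\rho$ some wire of class at least $\rho$ has a point whose four depths lie in $[k,k+\rho]$. So we may take $z_{a,k}=1$.

To solve WBF, form an acyclic graph whose states record the class, the number of steps taken, the current point, and the current anchor at every scale. Given the point, each anchor has $O(1)$ possibilities. There are therefore $N^{O(1)}2^{O(L)}=N^{O(1)}$ states, and wires correspond to directed paths from initial states.

Count each visit at its first point with $k'\le\delta_j\le k''+\rho$. Since $\delta_j$ is monotone along the wire, this event is determined by the initial state or by one transition. WBF is thus a minimum cost flow problem with polynomially many linear side constraints. Decomposing the flow gives $y$. □

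A wire of small weight can satisfy a constraint by returning many times, and random rounding would probably miss it. The next lemma, proved in Section 9.1, replaces repeated visits by different wires.

**Lemma 4.3** *From a wire $W$ of class $\lambda$ one can compute a list of wires of total cost $O(\lambda)$ with the following property. For every $a,I,\rho,j$, there are $\Omega(n_W(a,I,\rho,j))$ members that have class at least $\rho$ and contain a point seeing $(a,I)$ at scale $\rho$ in coordinate $j$, with constant 9.*

Give every member of this list the weight $y_W$. We obtain a weighted list $\mathcal F$ of weighted cost $O(N)$ and an absolute constant $c_0>0$ such that:

(F) *For every $a,I,\rho,j$, the members of $\mathcal F$ described in Lemma 4.3 have total weight at least $c_0z_a(I)$.*

### 4.4 Rounding

**Lemma 4.4** *For $0<\mu\le1/2$ one can compute a family $\mathcal W$ of cost $O(NG/\mu)$ that covers, at all scales and with constant 12, every $(a,I)$ with $z_a(I)\ge\mu$.*

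**Proof** Put $\omega=c_0\mu$ and fix a scale $\rho$. On each member of $\mathcal F$ of class at least $\rho$, mark every $\rho$th point, starting with the first. The marks have total weight $O(N/\rho)$.

For $o\in\rho\mathbb Z^3$ and a coordinate $j$, consider the marks $q$ with $\|\pi(q)-o\|\le11\rho$. The *weight* of a set of integers is the total weight of the members that have such a mark with $q_j$ in the set. Scan the integers upward, closing a block as soon as its weight reaches $\omega/3$. The *tests* for $(\rho,o,j)$ are these blocks and the single integers of weight at least $\omega/3$. Each mark belongs to $O(1)$ points $o$, so there are $O(N/(\rho\omega))$ tests at scale $\rho$.

Every interval of weight at least $\omega$ contains a test. Otherwise it is a union of at most three sets, each of weight less than $\omega/3$: part of a block without its last integer, that integer, and an unfinished part of the next block.

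Select each member of weight $y$ independently with probability $\min(1,3Gy/\omega)$. A given test contains no mark of a selected member with probability at most $e^{-G}\le1/L$. In that case add a one-point wire of class $\rho$ at one of its marks. Over the $L$ scales, the expected cost is $O(NG/\omega)$. The method of conditional expectations attains this cost deterministically.

Now let $z_a(I)\ge\mu$, and take $o$ within $\rho$ of $\pi(b_a)$. Move each point supplied by (F) back to the preceding mark. This shows that the interval of values with $k'\le\delta_j\le k''+10\rho$ has weight at least $\omega$. It contains a test, and any mark of that test sees $(a,I)$ with constant 12. □

## 5 Slack Below the Upper Bounds

Attaching a wire to the tree may delay it, so we need to approach each sink with some time to spare. The distribution $z_a$ may be spread over many orders of magnitude of depth, with little mass near any one target. We therefore choose a depth $r_a$ and add wires that cover this single depth.

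### 5.1 Choice of a Band

For $i\ge1$, let $i^+$ be $i$ plus the largest power of two dividing $i$, and let $0^+=1$. A *band* is an interval $[2^i,2^{i^+})$ with $0\le i\le L$. Bands with the same value of $i^+-i$ are disjoint and form a *group*. There are $O(G)$ groups. Any sequence $i,i^+,i^{++},\dots$ exceeds $L$ within $O(G)$ terms.

Let $k_0$ be a median of $z_a$, and start this sequence at $\lfloor\log k_0\rfloor$. Its bands contain all depths from $k_0$ on. One of them, $[r_a,R_a)$, has mass at least $2\mu$, where $\mu=\Theta(1/G)$ does not depend on $a$. Let $k_a$ be a median of $z_a$ restricted to this band. Since $k_0<2r_a$, each of
$$[1,2r_a],\qquad[r_a,k_a],\qquad[k_a,R_a]\tag{1}$$
has mass at least $\mu$. Also $r_a\le k_a\le w_a$. Lemma 4.4 gives a family $\mathcal W$ of cost $O(NG^2)$ covering these three intervals at all scales.

### 5.2 Counting Across Scales

An element of $\mathbb Z\times\mathbb R^4$ consists of a *label* and a *position*. For $r=1,2,4,\dots$, a *box of side $r$* is the product of an interval $[hr,(h+1)r)$, $h\in\mathbb Z$, and an $r$-cube. The following lemma is proved in Section 9.2.

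**Lemma 5.1** *Fix a constant $A\ge1$.*

*(a) Let $[r_i,R_i)$ be disjoint nonempty intervals whose ends are powers of two, and let $S\subset\mathbb R^4$ be finite. There are $O(|S|)$ pairs $(i,Q)$ such that the $r_i$-cube $Q$ contains a point of $S$ whose distance to some other point of $S$ lies in $[r_i/A,AR_i]$.*

*(b) Let $V\subset\mathbb Z\times\mathbb R^4$ be finite. Call a box of side $r$ a **fork** if, for at least $r/A$ labels, $V$ has two elements with that label that are within $Ar$ of the box and at least $r/A$ apart. The sides of all forks sum to $O(|V|)$.*

We also need Bishop's inequality [14]. Let $T$ preserve a probability measure, let $g$ be integrable, and let $\alpha<\beta$. Let $U(x)$ count the passages of the sequence $\frac1n\sum_{i<n}g(T^ix)$, $n\ge1$, from below $\alpha$ to above $\beta$. Then $(\beta-\alpha)\int U\le\int(g-\alpha)^+$.

For a point $q$ of a path, let $\sigma_j(q,n)$ be the fraction of the $n$ steps before $q$ that raise coordinate $j$. Applying the inequality to a cyclic shift of the steps gives:

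(U) *On a path of $s$ steps, the number of passages of $n\mapsto\sigma_j(q,n)$ from below $1/40$ to above $1/30$, summed over all $q$, is $O(s)$.*

### 5.3 Covering One Depth

**Lemma 5.2** *One can compute a family $\mathcal W'\supseteq\mathcal W$ of cost $O(NG^3)$ that covers every $(a,[r_a,r_a])$ at all scales $\rho\ge r_a$, with an absolute constant.*

**Proof** Extend each wire of $\mathcal W$ backward by $5\lambda$ arbitrary steps, where $\lambda$ is its class. Add the extension to $\mathcal W'$ as five wires of class $\lambda$. We make further additions for each band and show that they cost $O(NG^2)$ per group.

*Construction.* Fix a band $[r,R)$ and a sink $a$ that chose it. Let $K_0$ be a sufficiently large constant power of two. If $\rho\ge k_a/K_0$, the cover of $[r,k_a]$ suffices. The remaining scales below $K_0r$ follow from scale $K_0r$ by enlarging the constant. So assume
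$$K_0r\le\rho<k_a/K_0 .$$
Fix $j$. The cover of $[1,2r]$ gives a wire $W$ of class $\lambda\ge\rho$ and a point $p$ on it with $\delta_j(p)\ge1$ and $\|p-b_a\|=O(\rho)$. It is enough to provide, on a wire of class at least $\rho$, a point within $O(\rho)$ of $p$ whose $j$th coordinate is at most $p_j-r$.

If $\lambda\le R$, add $W-r\mathbf 1$, once for this band. Since $r\le\lambda\le R$, each wire is copied $O(1)$ times per group.

If $\lambda>R$ and coordinate $j$ rises by at least $r$ in the $3\rho$ steps before $p$, the extended wire already has the required point.

Call each remaining triple $(a,\rho,j)$ *flat*. Round its last $\rho$ steps before $p$ down to $r\mathbb Z^4$. In units of $r$, this gives a path of at least $\rho/r-4\ge\rho/(2r)$ steps. Let $X$ be the union of these paths over the flat triples of the band. Apply Lemma 4.1 in $r\mathbb Z^4$, subdivide the parts into unit steps, subtract $r\mathbf 1$, and add the resulting wires. They serve every flat triple and cost $O(r|X|)$.

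*Cost of the flat triples.* Let $Y$ be the set of pairs $(t(q),\ r\text{-cube of }q)$, where $q$ runs over the last $2\rho$ steps before $p$ in all flat triples of the band. Each point of $X$ gives $r$ pairs of $Y$ in its own cube or adjacent cubes. Hence $r|X|=O(|Y|)$. Fix one triple and one point $q$ representing each pair. Flatness gives $\sigma_j(q,\rho)\le r/\rho<1/40$.

For $k_a\le k\le\min(R,w_a)$, let $p(k)$ be the point of the extended wire with $t(p(k))=t(a(k))$. It lies $4k\pm O(\rho)$ steps before $q$, and $k>K_0\rho$. We divide the pairs into three kinds.

1. *Some such $k$ has $\delta_j(p(k))\ge k/2$.* Coordinate $j$ then rises by at least $k/4$ in the $n$ steps from $p(k)$ to $q$, where $\rho<n\le5k$. So $\sigma_j(q,\cdot)$ makes an upward passage within $[r,5R]$. These ranges are disjoint if we take every fourth band of a group. By (U), there are $O(NG^2)$ such pairs per group.

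2. *The extended wires of $\mathcal W$ have a point $q'$ with $t(q')=t(q)$ and $r\le\|q-q'\|\le A_0R$,* for a large constant $A_0$. Apply Lemma 5.1(a) for each value of $t$. Again there are $O(NG^2)$ such pairs per group.

3. *Neither condition holds.* Call the pair *isolated*.

We count isolated pairs by a random experiment, which is used only in the analysis. Select each member of $\mathcal F$ of weight $y$ independently with probability $\min(1,y/\mu)$, and extend it backward by as many steps as its class. Let $V$ consist of the points of these wires and of the extended wires of $\mathcal W$, each labelled by its value of $t$. Then $\mathbb E|V|=O(NG^2)$.

Consider an isolated pair and put $\eta=2^{-10}$. For each power of two $d$, divide the depths in $[d,2d)\cap[k_a,\min(R,w_a)]$ into at most $1/\eta$ intervals $I$ of length at most $\eta d$. Whenever there are such depths, $r\le\rho\le d\le R$ and $\eta d$ is a scale. Fix $k\in I$. By (F), members of total weight at least $c_0z_a(I)$ have class at least $\eta d$ and a point $q'$ with $\|q'-a(k)\|\le28\eta d$.

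Since the pair is not of the first kind, $\|p(k)-a(k)\|>d/2$. Also $|t(q')-t(a(k))|\le112\eta d$. At label $t(q')$ and at the $\eta d$ preceding labels, such a member and $W$ are therefore at least $d/2-142\eta d\ge d/4$ apart. Both are within $O(d)$ of $b_a$. If the member is selected, the box of side $d$ containing $(t(b_a),b_a)$ is a fork of $V$, for a suitable constant $A$.

This happens with probability $\Omega(\min(1,z_a(I)/\mu))$. The masses $z_a(I)$ sum to at least $\mu$, and only $O(1)$ intervals share a value of $d$. So, in expectation, there are $\Omega(1)$ forks whose side $d$ lies in $[r,R]$ and which are within $O(d)$ of $(t(q),q)$.

Conversely, a box of side $d\le R$ has only $O(d)$ isolated pairs within that distance. There are $O(d)$ labels to consider. For each label, the representatives are within $A_0R$ of one another, hence within $r$ of one another, and they occupy $O(1)$ cubes.

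The number of isolated pairs is thus at most a constant times the expected total side of the forks with side in $[r,R]$. By Lemma 5.1(b), the sum over a group is $O(\mathbb E|V|)=O(NG^2)$. □

## 6 Placement of Wires

A *placed wire* of class $\lambda\in\{1,2,4,\dots,2N\}$ is a sequence of at most $\lambda+1$ elements of $\mathbb Z\times\mathbb Z^4$. Its labels are consecutive, and each step leaves the position unchanged or adds a unit vector. The *root wire* is the single element $(0,0)$, with class $2N$.

**Definition 6.1** *An element $(\tau,h)$ is **$A$-supported** at scale $\rho$ if, for each $j$, a placed wire of class at least $\rho$ has an element within $A\rho$ of $(\tau,h)$ whose position has $j$th coordinate at most $h_j$.*

Here $\rho=2N$ is allowed. A point $h$ carries the label $t(h)$ unless we say otherwise. The four supporting elements may lie on different wires, and none of them need precede $h$ in all coordinates. The next lemma, proved in Section 9.3, shows that they suffice.

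**Lemma 6.1** *Fix a constant $A$. Suppose that, apart from the root wire, the first element of every placed wire of class $\lambda$ is $A$-supported at scale $2\lambda$. Then one can compute an arborescence that contains all positions of placed wires and whose cost is at most a constant times the sum of their classes.*

By (1) and Lemma 5.2, there is a constant $C\ge12$ with which, for every sink $a$:

- $\mathcal W'$ covers $[r_a,r_a]$ at all scales $\rho\ge r_a$;
- $\mathcal W'$ covers $[k_a,k_a]$ at all scales $\rho\ge R_a$;
- $\mathcal W$ covers $[r_a,k_a]$ at all scales.

### Lifting

Start with the root wire and process $\mathcal W'$ in decreasing order of class. Let $W$ have class $\lambda$ and first point $s$. Collect the elements within $50C\lambda$ of $(t(s),s)$ on placed wires of class at least $2\lambda$. If there are none, skip $W$. Otherwise let $g_W$ be the coordinatewise minimum of their positions, and place the elements $(t(q),\,q\vee g_W)$ for $q$ on $W$. The first of these is $100C$-supported at scale $2\lambda$.

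**Lemma 6.2** *Suppose $\mathcal W'$ covers $(a,[k,k])$ at all scales $\rho\ge r$, and let $h=a(k)$. Then $h$ is $12C$-supported at all these scales. Moreover, every $W\in\mathcal W'$ of class $\lambda\ge r$ having a point within $4C\lambda$ of $h$ is placed, with $g_W\preceq h$.*

**Proof** The root wire supports $h$ at scale $2N$. Suppose $h$ is supported at scale $2\lambda$, and let $W$ be as in the statement. The four supporting elements are within $24C\lambda+4(4C+1)\lambda\le50C\lambda$ of $(t(s),s)$. Hence $W$ is placed and $g_W\preceq h$.

Now suppose $h$ is supported at all scales above $\rho$. A covering point $q$ for scale $\rho$ and coordinate $j$ has $\|q-h\|\le3C\rho$ and $q_j\le h_j$. By the first paragraph, its wire has $g_W\preceq h$. So both inequalities hold for $q\vee g_W$, whose label is within $12C\rho$ of $t(h)$. □

### Translating

Let $K\ge2C+2$ be a power of two. We place further wires so that the following holds for every sink $a$ and every scale $\rho\le r_a/K$:

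(S) *Some target $a(k)$ with $k\ge K\rho$ is $12CK$-supported at scale $\rho$.*

At $\rho=r_a/K$, this follows from Lemma 6.2 with $k=r_a$. Put $r'_a=r_a/(2K)$. For each scale $\rho\le r'_a$, choose from the cover of $[r_a,k_a]$ one wire $W\in\mathcal W$ and one point $q$ on it. Write $\kappa(q)=\min_j\delta_j(q)$. Then
$$K\rho\le r_a-2C\rho\le\kappa(q)\le k_a+C\rho,\tag{2}$$
and all depths of $q$ are at most $\kappa(q)+2C\rho$.

Suppose first that $W$ has class $\lambda\ge R_a$. Then $q$ is within $4C\lambda$ of $a(k_a)$, so Lemma 6.2 gives $g_W\preceq a(k_a)$. For $k=\min(\kappa(q),k_a)$ we have $q\preceq q\vee g_W\preceq a(k)$ and $\|q-a(k)\|\le3C\rho$. This proves (S) at scale $\rho$.

If $r'_a<\lambda<R_a$, cut a copy of $W$ into wires of class $r'_a$, and replace the chosen wire by the piece containing $q$. Sinks with the same band share these pieces. A wire is cut for $O(1)$ bands per group, so all pieces together cost $O(NG^3)$.

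Every remaining choice of $a$ is now a wire of class at most $r'_a$. Call a translate of its chosen point $q$ by an integer multiple of $\mathbf 1$ *good* if
$$K\rho\le\kappa\le w_a+C\rho .$$
Placing a copy of the wire through a good translate proves (S) at scale $\rho$, with $k=\min(\kappa,w_a)$.

Process these wires in decreasing order of class. Let $W$ have class $\lambda$ and first point $s$, and let $a$ be any sink that chose it. Property (S) already holds for $a$ at scale $2\lambda$, say with depth $k\ge2K\lambda$. Let $\theta_a$ be the least integer such that $s+\theta_a\mathbf 1\succeq a(k)$.

The depths of $s$ differ by at most $(2C+1)\lambda$. All depths along $W+\theta_a\mathbf 1$ therefore lie in
$$[k-(2C+2)\lambda,\ k]\subseteq[K\lambda,\ w_a].$$
This has two consequences. The first element of $W+\theta_a\mathbf 1$ is $O(1)$-supported at scale $2\lambda$, by the elements supporting $a(k)$. Also, translation by $\theta_a$ makes every point that $a$ chose on $W$ good. By (2), so does translation by $0$, and hence so does every integer between $0$ and $\theta_a$.

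Place at most two copies of $W$: one for the least positive $\theta_a$ and one for the greatest nonpositive $\theta_a$, over the sinks that chose $W$. Each copy is supported through the sink that defines it. For every sink that chose $W$, one of the two translations lies between $0$ and its own $\theta_a$. This proves (S).

### Proof of Theorem 2.1

Every sink now has a target that is $12CK$-supported at scale 2. This follows from (S) if $r_a\ge2K$, and directly from Lemma 6.2 otherwise. Place a one-point wire of class 1 at that target. The classes of all placed wires sum to $O(NG^3)$. Lemma 6.1 gives the arborescence required in Section 3. Every step takes deterministic polynomial time. □

## 7 Hardness of Approximation

### 7.1 The Construction

By [15], it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates a fixed positive fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs five times. Replace each variable by five copies, one per occurrence, joined in a cycle of implications. A cycle with unequal values has a violated clause, and making its values equal affects at most five original clauses. So the gap survives.

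After negating some variables, we have $n$ variables, each occurring twice positively and once negatively. Either the formula is satisfiable, or every assignment violates at least $\gamma n$ clauses, for an absolute $\gamma>0$. A clause shares variables with at most six others. Color the clauses with $0,\dots,6$ so that clauses sharing a variable have different colors.

Put $H=n^2$. *Column* $i$ is the strip $9Hi\le x\le9H(i+1)$, for $0\le i\le6$. Its middle part of width $H$ is its *slot*. Assign distinct multiples of 200 in $[0,2000n]$ as heights to the clauses, and to the pairs (variable, color) for which the variable has no clause of that color.

A clause of color $i$ has a *clause site* at each of the $H-1$ integer points at its height strictly inside slot $i$.

Each variable has a horizontal *track* across each column $i$. If the variable is literal number $h\in\{0,1,2\}$ of a clause of color $i$, the track runs below that clause. Its *offset* from the clause is $10+h$ for a positive literal and $20+h$ for a negative one. Otherwise the track runs at the height of the pair. The two parts of a track outside the slot are *guides*. Each has $4H-1$ interior integer points, called *guide sites*. All sites are distinct.

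The *reference route* follows the seven tracks of the first variable eastward, those of the second westward, and so on. It moves vertically on column boundaries, and it waits 48 units after each variable. Its duration is $D=63Hn+O(n^2)$. Put the source at distance $D$ due west of its start, so that the route runs from time $D$ to time $2D$.

Let $\tau(p)$ be the time at which the route passes the guide site $p$. Put two sinks at $p$, with windows
$$[\tau(p)+48-D,\ \tau(p)+48]\qquad\text{and}\qquad[\tau(p),\ \tau(p)+D].$$
Put one sink with window $[D,2D]$ at each clause site. All windows have width $D$.

**Lemma 7.1** *If the formula is satisfiable, then $OPT\le2D$.*

**Proof** Follow the route. In the slot of each true literal, climb to the clause, cross the slot, and return to the track. For one variable these detours take at most $\max(2\cdot24,44)=48$ units, and we shorten its wait accordingly. This single path meets every window. □

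### 7.2 Cheap Trees Give Good Assignments

**Lemma 7.2** *Fix $0<\theta<1/100$, let $n$ be sufficiently large, and put $E=\theta^2Hn$. If $OPT\le2D+E$, then some assignment violates $O(\theta n)$ clauses, with an absolute implied constant.*

**Proof** In an optimal tree, let $P$ be the path to the second sink of the last guide site. Regard it as a motion of speed at most one. Its length is between $2D-49$ and $2D+E$, so at most $E+49$ of the tree lies off $P$.

Call a site *far* if one of its sinks is at tree distance at least $\theta$ from $P$. The last $\theta$ units of the paths to sinks at distinct sites are disjoint. So the number $F$ of far sites is at most $(E+49)/\theta=O(\theta Hn)$.

Say that $P$ *touches* a site when it is within $\theta$ of it. A guide site $p$ is *punctual* if it is touched during $[\tau(p)-\theta,\tau(p)+48]$. If it is neither far nor punctual, its two windows force one touch before this interval and one after it. A guide is *lost* if it has no punctual site. Let $b$ be the number of lost guides.

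Consider a track with no lost guide, and punctual touches of sites $p,q$ on its two guides. They are at most $dist(p,q)+48+\theta$ apart in time. Between them, $P$ stays within $24+2\theta$ of the height of the track. Horizontally, it is at most $2\theta$ ahead of the reference route and at most $48+\theta$ behind it.

If the route enters the slot at time $\tau$, call $[\tau+50,\tau+H-1]$ the *core* of this track. The core lies between the two touches, and $P$ is inside the slot throughout it. During the core, $P$ touches no guide site, and the only clause it can touch is the clause of this track. There are between $7n-b$ and $7n$ cores, and they are disjoint.

Let $g$ be the number of clause sites touched outside the cores. Select one such touch for each. Select also one touch of every guide site that is not far, or the two touches found above if its guide is lost. The selected times lie in $[D,2D+E]$, avoid the cores, and are at least $1-2\theta$ apart. The cores leave at most $7n+1$ intervals. Hence
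$$(1-2\theta)\bigl[(14n+b)(4H-1)-2F+g-(7n+1)\bigr]\le D+E-(7n-b)(H-51).$$
Substituting $D=63Hn+O(n^2)$ gives $3Hb+g=O(\theta Hn)$.

Say that a variable *serves* a clause if the clause is touched during a core of one of its tracks. Every site of an unserved clause is far or is counted in $g$. So only $O(\theta n)$ clauses are unserved.

A variable with no lost guide cannot serve both its negative clause and a positive clause. To see this, choose a punctual touch on each of its fourteen guides. These occur in route order, because their reference times differ by more than 49. The distance between consecutive sites equals the difference of their reference times. Inserting the two clause touches adds twice the two offsets, which is at least 60. The first and last punctual touches allow only $48+\theta$ extra time, and inexact touching saves at most $30\theta$.

Set a variable false if it serves its negative clause, and true otherwise. Every clause served by a variable with no lost guide is satisfied. At most $O(\theta n)+3b=O(\theta n)$ clauses are violated. □

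**Proof of Theorem 2.2** Choose $\theta$ so that the bound of Lemma 7.2 is less than $\gamma n$. By the two lemmas, it is NP-hard to distinguish $OPT\le2D$ from $OPT>2D+E$. For large $n$ we have $E/(2D)\ge\theta^2/128$. □

## 8 Conclusion

For linear delay in the Manhattan plane with a given source, a topology can be generated from arbitrary lower and upper bounds at cost $O((\log\log m)^3)\cdot OPT$. No bound is violated. Unless P = NP, the ratio cannot be brought arbitrarily close to one, even for windows of equal width.

Our three factors of $\log\log m$ come from the choice of a band, the oversampling, and the number of groups of bands. Whether a constant ratio is possible remains open. The running time is a polynomial of high degree, and we make no claim about practical performance or about the Elmore delay model.

## 9 Appendix

### 9.1 Proof of Lemma 4.3

**Shortcuts.** Take a subsequence of the points of $W$. Its *shortcut* starts at the first of them and replaces each successive difference $\Delta$ by $\Delta-(\min_i\Delta_i)\mathbf 1$, subdivided into unit steps. This takes at most $6\|\pi(\Delta)\|$ steps. The point $q'$ corresponding to a point $q$ of the subsequence satisfies
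$$\pi(q')=\pi(q),\qquad\text{first point}\preceq q'\preceq q.\tag{3}$$

**Descents.** Fix one of the six functions $\xi=\pm\pi_i$, and call its value the *level*. It changes by at most one per step. The *excursion* of a step from level $k+1$ to level $k$ is the longest stretch just before the step on which $\xi>k$. The *top* of the step is the first highest point of its excursion.

If a step has top $v$, it is the first arrival at its level after $v$. The first arrivals after $v$ at the intermediate levels also have top $v$, because their excursions contain $v$ and lie in the larger excursion. So the steps with top $v$ reach consecutive levels. Together with $v$, their endpoints form a *descent*. Its *height* is the number of these steps, and its *span* is the part of $W$ from $v$ to its last point. The heights sum to at most $\lambda$.

Suppose the top $v'$ of another descent is strictly inside this span. Then $\xi(v')\le\xi(v)$. Let $k$ be the lowest level between $v$ and $v'$. The second descent cannot reach a level below $k$, since the excursion of that step would contain $v$. Its span therefore lies between two consecutive points of the first descent. Thus spans are nested or have disjoint interiors.

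For a descent $S$, take the image of its span under $\pi$, and replace each maximal nested span by its chord. Let $e(S)\ge0$ be the length of the resulting polygon minus the length of its own chord. The chords of nested spans cancel in the sum, so $\sum_Se(S)\le\lambda$.

**The list.** Consider dyadic intervals $[h2^i,(h+1)2^i]$, $i\ge0$, within the levels of $S$. Call one *tame* if the points of $S$ at these levels have diameter at most $8\cdot2^i$ under $\pi$. The list consists of $W$ and, for every $\xi$ and every descent $S$:

- the shortcut through the points of each maximal tame interval;
- a one-point wire at the last point of $S$, whose class is the least scale that is at least the height of $S$.

Maximal tame intervals have disjoint interiors. By the triangle inequality, the corresponding parts of the polygon exceed their chords by at most $e(S)$ in total. These chords sum to at most eight times the height. So the list costs $O(\lambda)$.

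**Counting visits.** Let $M=n_W(a,I,\rho,j)\ge1$. The wire $W$ itself qualifies. Extend each counted visit to include the first point of the next visit, discarding the last visit of $W$ if necessary. There are $O(1)$ possible anchors and six exit directions. So $\Omega(M-1)$ visits share both. For a common $\xi$ and a common multiple $c$ of $\rho$, each of them begins at level at least $c+2\rho$ and ends on first reaching level $c$.

Take any of these visits except the first and the last. Let $S$ be the descent containing its first arrival at level $c+\rho$. The excursion of that step contains the beginning of the visit, so $S$ has height at least $\rho$. The top of $S$ comes after the end of the previous such visit, where the level was $c$.

If $S$ does not reach level $c$, it ends within this visit, and we take its one-point wire. Otherwise its points at levels $[c,c+\rho]$ lie in this visit. That interval is then tame, and we take the shortcut of the maximal tame interval containing it.

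In both cases the chosen wire has class at least $\rho$. It starts after the end of the previous such visit and no later than the end of this one, so different visits give different wires. By (3), it has a point whose projection is within $9\rho$ of $\pi(b_a)$. Again by (3), this point lies in the order $\preceq$ between the counted points of the first and last visits. Its $j$th depth is therefore in $[k',k''+\rho]$. Together with $W$, we have $\Omega(M)$ qualifying wires. □

### 9.2 Proof of Lemma 5.1

(a) Order $S$ by repeatedly taking a point farthest from those already taken. Let $\nu(p)$ be that distance, with $\nu=\infty$ for the first point. For any $s>0$, the points with $\nu\ge s$ are at least $s$ apart, and every point of $S$ is within $s$ of one of them.

Consider a pair $(i,Q)$, witnessed by $p\in Q$ and $q$. Put $s=r_i/(3A)$. Choose $p',q'$ with $\nu\ge s$ within $s$ of $p,q$. They are distinct and at most $2AR_i$ apart, so one of them has $\nu\le2AR_i$. Charge the pair to $p'$ if $\nu(p')\le2AR_i$, and to $q'$ otherwise.

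For fixed $i$, each $p'$ accounts for $O(1)$ cubes. Also, only $O(1)$ points with $\nu>2AR_i$ lie within $2AR_i$ of a given $q'$. So each point is charged $O(1)$ times for this $i$. It is charged only if its value of $\nu$ lies in $[r_i/(3A),2AR_i]$, which holds for $O(1)$ indices $i$.

(b) Fix a label. Apply (a) to the positions with that label, using the intervals $[r,2r)$ and a larger constant. Each cube counted there is near $O(1)$ boxes of side $r$ at that label. Summing over labels, there are $O(|V|)$ pairs of a box and a label satisfying the condition in (b). A fork of side $r$ occurs in at least $r/A$ of them. □

### 9.3 Proof of Lemma 6.1

**Predecessors.** Assume $A$ is an integer. Extend each placed wire of class $\lambda$, including the root wire, backward by $(A+1)\lambda$ labels, keeping its first position.

Consider a wire other than the root wire, with original first label $\tau$. Take its supporting element for coordinate $j$, and move it back along its own extended wire to label $\tau-(A+2)\lambda$. This is possible because that extended wire begins no later than $\tau+A\lambda-2(A+1)\lambda$. Join the resulting element to the beginning of our extended wire by linear interpolation over $\lambda$ labels. Call this a *$j$-link*. Along it, coordinate $j$ does not decrease, and each step has length at most a constant $v\ge1$ depending only on $A$.

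Let $V^j$ consist of all extended wires and all $j$-links, and let $V$ be the union of the four sets. Then $|V|$ is at most a constant times the sum of the classes. Shift the labels so that the extended root wire begins at label 0. The only position with label 0 is the origin. Every other element of $V^j$ has a *predecessor* in $V^j$ with the previous label, at distance at most $v$, and with no larger $j$th coordinate.

**Corners.** A *tuple* consists of elements of $V^1,\dots,V^4$ with a common label. If their positions are $p^1,\dots,p^4$, its *corner* is $(p^1_1,p^2_2,p^3_3,p^4_4)$.

Consider a box with side $r$, first label $\tau$ and cube $Q$. For each $j$, choose an element of least $j$th coordinate among those of $V^j$ with label $\tau$ and position within $(v+2)r$ of $Q$. If all four exist, they form the tuple of the box. Call such a box *active* if $r=1$ or if it is a fork of $V$, with a sufficiently large constant in Lemma 5.1(b). The sides of the active boxes sum to $O(|V|)$.

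We claim that for every tuple with label $\tau$ and diameter $\Delta$, some active box has first label at most $\tau$, and its corner precedes the corner of the tuple at distance $O(\Delta+1)$.

Choose $r=1$ if $\Delta<2$. Otherwise choose the power of two with $r\le\Delta<2r$. Follow predecessors in each $V^j$ back to the largest multiple of $r$ that is at most $\tau$. The four resulting positions are within $(v+2)r$ of the $r$-cube containing $p^1$. The corresponding box therefore has a tuple, and its corner has the required order and distance.

If $r>1$, two of the original positions are at least $r$ apart. Their chains of predecessors remain at least $r/2$ apart for $\lfloor r/(4v)\rfloor$ steps. They cannot reach label 0 during these steps, since they would coincide there. So the box is a fork, which proves the claim.

**The arborescence.** For each active box with positive first label, replace the four elements of its tuple by their predecessors and apply the claim. This attaches its corner to the corner of an active box with smaller first label, at cost $O(r)$. Boxes with first label 0 have corner $0$, so we obtain an arborescence.

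Finally, an element of a placed wire belongs to all four sets $V^j$. It forms a tuple of diameter zero whose corner is its own position, so the claim attaches that position at cost $O(1)$. The total cost is $O(|V|)$. □
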